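# Pruning in ρPOMDPs with Entropy Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact POMDP solvers depend on pruning, which removes the policies that are not the best at any belief. In a ρPOMDP rewarded by negative entropy, policy values are curved hypersurfaces and the usual linear program no longer applies. We determine how hard pruning becomes. Against one competitor, it is decidable and complete for the existential theory of the reals. Against arbitrarily many competitors, it is Turing equivalent to deciding the theory of the real exponential field, so an exact pruning algorithm exists if and only if Tarski's exponential function problem has a positive answer. We also prove that each competitor can cost one more exponential in precision: against $k$ competitors, the largest lead of a policy can be positive but below the reciprocal of a tower of $k+1$ exponentials. All lower bounds hold for one measurement of a state that never changes.

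## 1 Introduction

The finite-horizon value function of a Partially Observable Markov Decision Process (POMDP) is the upper envelope of finitely many hyperplanes, one per policy tree [1]. Usually most of them contribute nothing to the envelope, and exact algorithms detect these by linear programming [2].

Araya-López, Buffet, Thomas and Charpillet [3] introduced ρPOMDPs, whose rewards depend on the belief, to model problems where information is the objective. Their leading example is the negative entropy. They observed that value iteration can still be carried out symbolically with this reward, but that the standard pruning methods do not carry over to the hypersurfaces it produces. They therefore approximated the reward by hyperplanes.

This raises the question of whether *any* method can prune these hypersurfaces. Consider a laboratory that owns several diagnostic tests and always runs the most informative one for the patient at hand. It can discard a test exactly when there is no prior under which that test beats all the others. We show that this one-step problem already contains the full difficulty of pruning, and that the difficulty depends strongly on the number of competitors.

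Section 2 defines the pruning test and recalls the results we use. Section 3 gives an exact test against one competitor. Section 4 shows how sensors simulate systems of inequalities, and draws the consequences for exact pruning (Sec. 4.2) and approximate pruning (Sec. 4.3).

## 2 ρPOMDPs and Pruning

All input numbers are rational and written in binary, and $\log$ has base 2. For $x,y\ge0$, let
$$\varphi(x)=x\log x,\qquad \psi(x,y)=\varphi(x+y)-\varphi(x)-\varphi(y),$$
with $\varphi(0)=0$. The function $\psi$ is continuous, symmetric and positively homogeneous of degree one. It is concave and nondecreasing in each argument, with $\psi(x,0)=0$ and $\psi(x,x)=2x$.

### 2.1 Hypersurface Description

A ρPOMDP has finite sets of states, actions and observations, transition and observation probabilities, and a discount factor $\gamma\in(0,1]$. Let $\mathcal S$ be the state set, $N=|\mathcal S|$, and $\Delta$ the belief simplex. We consider rewards
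$$\rho(b,a)=r_a\cdot b+w_a\,\rho_{ent}(b),\qquad \rho_{ent}(b)=\log N+\sum_s\varphi(b(s)),\qquad w_a\ge0 .$$

Take an explicitly given finite policy tree. At each node, the unnormalized belief is $Mb$, where $b$ is the initial belief and $M$ is a nonnegative rational matrix. The node is reached with probability $p=\sum_s(Mb)(s)$. If it has depth $t$ and action $a$, it contributes
$$\gamma^t\Big[r_a\cdot Mb+w_a\Big(\sum_s\varphi((Mb)(s))-N\varphi(p/N)\Big)\Big]$$
to the value. The value of the tree, its *hypersurface*, can thus be written in polynomial time as
$$F(b)=\ell_0\cdot b+\sum_{i\ge1}c_i\,\varphi(\ell_i\cdot b),\qquad \ell_i\ge0\ \ (i\ge 1),\qquad \sum_{i\ge1}c_i\ell_i=0,\tag{1}$$
with rational scalars $c_i$ and rational vectors $\ell_i$. Differences of hypersurfaces have the same form.

### 2.2 The Pruning Test

Given a hypersurface $F_0$ and *competitors* $F_1,\dots,F_k$, define the *margin*
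$$\mu=\max_{b\in\Delta}\ \min_{1\le j\le k}\ \big(F_0(b)-F_j(b)\big).$$
A *witness* is a belief at which $F_0$ strictly exceeds every competitor. The problem USEFUL asks whether a witness exists, that is, whether $\mu>0$. Removing $F_0$ preserves the upper envelope exactly when the answer is no. For hyperplanes, $\mu$ is the value of a linear program, so a positive margin is at least $2^{-\mathrm{poly}(L)}$, where $L$ is the input length.

Our lower bounds use only *sensor instances*. In these, the state never changes, the reward is $\rho_{ent}$, and the horizon is two, so that only the first action matters. Action $j$ draws an observation from a *sensor* $W_j(o\mid s)$. Its hypersurface is
$$F_j(b)=(1+\gamma)\rho_{ent}(b)+\gamma I_{W_j}(b),\tag{2}$$
where $I_W(b)$ is the mutual information between the state and the output of $W$. For $k=1$, the absence of a witness says that $W_1$ is *more capable* than $W_0$ in the sense of Körner and Marton [4].

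### 2.3 Deciding Sentences over the Reals

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the satisfiability of quantifier-free formulas over $(\mathbb R,+,\times,<)$. It lies between NP and PSPACE [5]. The complementary problems form $\forall\mathbb R$. We use two facts about this class.

**Fact 1** (see [6]). A satisfiable formula of length $L$ has a solution whose coordinates have absolute value at most $2^{2^{\mathrm{poly}(L)}}$.

**Fact 2** ([7]; see [8]). It is $\exists\mathbb R$-complete to decide whether there are points in the plane realizing a prescribed orientation, clockwise or counterclockwise, for every triple.

Let $T_{\exp}$ be the first-order theory of $(\mathbb R,+,\times,<,\exp)$. Tarski's exponential function problem asks whether it is decidable. Write $\mathcal E_n=\mathbb Q[x_1,\dots,x_n,e^{x_1},\dots,e^{x_n}]$. By adding variables and taking products and sums of squares, every existential sentence can be effectively put in the form $\exists x\,(g(x)=0)$ with $g\in\mathcal E_n$ for some $n$.

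**Fact 3** (Wilkie [9]; see also [10]). If $g\in\mathcal E_n$ has a real zero, then there are $f\in(\mathcal E_n)^n$ and $a\in\mathbb R^n$ with $g(a)=0$, $f(a)=0$ and $\det Df(a)\ne0$.

**Fact 4** (Macintyre and Wilkie [10]). The theory $T_{\exp}$ is axiomatized by a recursive set of sentences together with the true existential sentences. It is decidable if and only if their Weak Schanuel Conjecture holds. In particular, it is decidable under Schanuel's conjecture (see [11] for a recent proof).

## 3 Pruning against One Competitor

### 3.1 Tangent Property

The inequality $F(b)>0$ involves logarithms with variable coefficients, so real algebra does not apply to it directly. In the tangent hyperplanes of $F$, however, the coefficients of the logarithms are constant. For $F$ as in Eq. 1 and a state with $b(s)>0$, put
$$\alpha_b(s)=\ell_0(s)+\sum_{i\ge1:\ \ell_i(s)>0}c_i\ell_i(s)\log(\ell_i\cdot b).\tag{3}$$

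**Lemma 3.1.** *Every function of the form (1) satisfies*
$$\max_{b\in\Delta}F(b)=\max_{b\in\Delta}\ \min_{s:\,b(s)>0}\alpha_b(s).$$
*[Proof in Appendix A]*

Thus one hypersurface exceeds another somewhere exactly when, at some belief, its tangent vector is larger in every coordinate of the support. The idea is that of the Kuhn–Tucker conditions for channel capacity [12], but no concavity is needed.

### 3.2 An Exact Test

Exponentiating Eq. 3 removes all logarithms, which gives the following result.

**Theorem 3.2.** *With one competitor, USEFUL belongs to $\exists\mathbb R$, and any positive margin is at least $2^{-2^{\mathrm{poly}(L)}}$. This holds for arbitrary dynamics and horizons. [Proof in Appendix A]*

For comparison, [3] also proposes rewarding the distance from the simplex center, measured in a norm of fixed integer order. Its hypersurfaces are sums of norms of linear maps, so they are semialgebraic. The conclusions of Theorem 3.2 then hold for any number of competitors (Appendix A). We will see that entropy behaves differently.

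## 4 Generalizing to Several Competitors

### 4.1 Simulating Inequalities with Sensors

A *system* has unknowns $x\in(0,1)^n$ and finitely many strict inequalities with rational coefficients, of two kinds:

- *algebraic* inequalities $P_i(x)>0$, where $P_i$ is a polynomial of degree at most two;
- *entropic* inequalities $E_j(x)=\sum_{p,q}c_{jpq}\,\psi(x_p,x_q)>0$.

Since $\psi(x,x)=2x$, entropic inequalities may contain linear terms.

We turn a system into a sensor instance in three steps. Let $\mathcal I$ be the rational linear span of the functions $I_W$, over all rational sensors on $\mathcal S$. Lemma 4.1 shows that any elements of $\mathcal I$ can serve as the leads of one sensor over its competitors. Lemma 4.2 supplies two kinds of elements of $\mathcal I$. Theorem 4.3 combines them so that a single competitor enforces all the algebraic inequalities.

**Lemma 4.1.** *Given $G_1,\dots,G_k\in\mathcal I$ as explicit linear combinations, one can construct in polynomial time sensors $W_0,\dots,W_k$ and a rational $\kappa\in(0,1]$ such that $I_{W_0}-I_{W_j}=\kappa G_j$ for $1\le j\le k$. [Proof in Appendix B]*

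**Lemma 4.2.** *The space $\mathcal I$ contains*

1. *the function $\psi(b(s),b(s'))$, for any distinct states $s,s'$;*
2. *for any $X,Y:\mathcal S\to\mathbb Q$, a function $K$ such that*
$$\operatorname{Cov}_b(X,Y)^2\le K(b)\le8\operatorname{Cov}_b(X,Y)^2\qquad\text{for all }b\in\Delta.$$

*Each is an explicit combination of at most three sensors with at most four outputs. [Proof in Appendix B]*

The second estimate holds up to the boundary of the simplex, where entropy has infinite slope. We use it to compare squared constraint violations with the square of a tolerance, which is itself the probability of a state. A similar comparison appears for polynomials in [13, Lemma 2.7].

**Theorem 4.3.** *From a system with $n$ unknowns and $m$ entropic inequalities, one can construct in polynomial time a sensor instance with $m+1$ competitors, distinguished states $s_1,\dots,s_n$, and a rational $\theta\in(0,1)$, such that:*

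1. *the solution set of the system is exactly $\{(b(s_1),\dots,b(s_n))/\theta:\ b\text{ is a witness}\}$;*
2. *every witness satisfies $F_0(b)-F_1(b)<\min_p b(s_p)$.*

*The numbers of states and observations are at most linear in $n$ plus the number of terms in the system. [Proof in Appendix B]*

### 4.2 Exact Pruning

The orientation conditions of Fact 2 are strict quadratic inequalities, and any realization can be translated and scaled into $(0,1)^2$. They therefore form a system with $m=0$. Theorems 3.2 and 4.3 now settle the case of one competitor.

**Corollary 4.4.** *With one competitor, USEFUL is $\exists\mathbb R$-complete, even for sensor instances. In particular, the more capable order on rational channels is decidable and $\forall\mathbb R$-complete.*

With more competitors, we can express the exponential function. Difference quotients of $\psi$ bound logarithms from either side, with arbitrary accuracy, and this suffices for strict inequalities. Let POSITIVE be the problem of deciding whether a given $g\in\mathcal E_n$ takes a positive value in a given bounded open rational box.

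**Lemma 4.5.** *From an instance of POSITIVE, one can compute a system that is solvable if and only if the answer is yes. [Proof in Appendix C]*

To pass from strict inequalities to equations, we adapt the Newton approximation argument of [10].

**Lemma 4.6.** *The theory $T_{\exp}$ is decidable with an oracle for POSITIVE. [Proof in Appendix C]*

These two lemmas give the main result.

**Theorem 4.7.** *USEFUL is Turing equivalent to $T_{\exp}$, and so is its restriction to sensor instances. Hence an exact pruning test for entropy rewards exists if and only if the Weak Schanuel Conjecture holds. [Proof in Appendix C]*

### 4.3 Approximate Pruning

One could try to identify the useful hypersurfaces by approximating them finely enough, or by searching for witnesses on a grid. The next theorem shows how fine the approximation may have to be. It relies on no conjecture. Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$.

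**Theorem 4.8.** *For all $n,k\ge1$, there is a sensor instance with $k$ competitors, $O(n+k)$ states and observations, and description length polynomial in $n+k$, such that*
$$0<\mu<1/\exp_{k+1}(n).$$
*Moreover, every witness has a nonzero coordinate smaller than $1/\exp_{k+1}(n)$. [Proof in Appendix D]*

For $k=1$, this shows that the double exponential in Theorem 3.2 is necessary. For $k=2$, the margin bound of that theorem already fails. For $k=n$, no tower of fixed height bounds the required precision. In all cases, a regular belief grid misses every witness unless its denominator exceeds $\exp_{k+1}(n)$.

Whether any computable precision suffices is again Tarski's problem.

**Corollary 4.9.** *The positive margins of instances of length $L$ admit a computable positive rational lower bound $\varepsilon(L)$ if and only if $T_{\exp}$ is decidable. [Proof in Appendix D]*

## 5 Conclusions

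We have determined what replaces the pruning linear program when the reward is the negative entropy. Pairwise dominance is a problem of real algebra, so symbolic value iteration can remove pairwise dominated policies exactly. Complete pruning is equivalent to Tarski's exponential function problem, and each added competitor can cost an exponential in precision. These results concern which policies belong to the exact solution. They leave the value guarantees of [3] intact, because discarding a policy with a tiny margin loses little.

Earlier work on ρPOMDPs handles nonlinear rewards by approximation, using tangent hyperplanes [3], Lipschitz bounds [14] or prediction rewards [15]. The real exponential field has served as an upper bound for other entropy problems, namely conditional information inequalities [16] and entropy objectives in MDPs [17]. The closest hardness result we know is that of Hankala et al. [18], who show that training sigmoid networks is equivalent to the existential theory of that field. They also note the connection between its strict fragment and Tarski's problem. Their networks have multiplication and an exponential-based activation built in, whereas a sensor instance offers only strict comparisons of mutual informations under a common prior. We know of no earlier exact decision procedure for the more capable order.

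The reduction in Theorem 4.7 uses an unbounded number of competitors. We leave open whether pruning is unconditionally decidable for a fixed $k\ge2$, and whether the height $k+1$ in Theorem 4.8 is optimal for such $k$.

## Appendix A: One Competitor

**Proof of Lemma 3.1.** Eq. 3 gives
$$F(b)=\sum_{s:\,b(s)>0}b(s)\alpha_b(s),$$
so $F(b)\ge\min_{s:\,b(s)>0}\alpha_b(s)$ for every $b$.

Now let $b$ maximize $F$, and restrict $F$ to nonnegative vectors with the same support as $b$. There, each $\ell_i\cdot b$ with $i\ge1$ is either positive or identically zero, so the restriction is differentiable. Its partial derivative in direction $s$ is
$$\alpha_b(s)+(\log e)\sum_{i\ge1}c_i\ell_i(s)=\alpha_b(s).$$
Mass can be moved both ways between any two states of the support, so these derivatives are all equal. Their weighted average is $F(b)$, hence each equals $F(b)$. ∎

**Proof of Theorem 3.2.** Write $F_0-F_1$ in the form (1). Let $D\ge1$ be a common denominator, of polynomial bit length, of all the $\ell_0(s)$ and $c_i\ell_i(s)$. By Lemma 3.1, a number $z>1$ satisfies $\log z\le\mu$ exactly when some $b\in\Delta$ satisfies, for each $s$,
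$$b(s)=0\quad\text{or}\quad 2^{D\ell_0(s)}\prod_{i\ge1:\ \ell_i(s)>0}(\ell_i\cdot b)^{Dc_i\ell_i(s)}\ \ge\ z^D.$$
The exponents are integers, and the bases are positive when $b(s)>0$. Move the factors with negative exponents to the right, and compute all powers by repeated squaring with auxiliary variables. Together with $b\in\Delta$ and $z>1$, this gives a formula of polynomial length that is satisfiable exactly when $\mu>0$.

Add a variable $y$ with $y(z-1)=1$. If $\mu>0$, Fact 1 gives a solution with $y\le B=2^{2^{\mathrm{poly}(L)}}$. Hence $\mu\ge\log(1+1/B)\ge1/B$. ∎

For the distance reward of fixed order $d$, the nonlinear term of a node is a multiple of $\|Mb-(p/N)\mathbf 1\|_d$. Each norm $\|\xi\|_d$ is represented by a variable $\nu\ge0$ with $\nu^d=\sum_s|\xi(s)|^d$. The formula stating that $y>0$ and $y(F_0(b)-F_j(b))\ge1$ for all $j\ge1$ then has polynomial length. Fact 1 bounds the margin as before.

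## Appendix B: The Simulation

**Proof of Lemma 4.1.** Write $G_j=\sum_{i=1}^h g_{ji}I_{Z_i}$ over a common list of sensors $Z_i$. Put $g_{0i}=0$, $g=\max(1,\max_{j,i}|g_{ji}|)$ and $\kappa=1/(2gh)$.

With probability $\kappa(g-g_{ji})$, sensor $W_j$ reports the index $i$ and an output of $Z_i$. These probabilities are nonnegative and sum to at most one. With the remaining probability, it reports a blank. The index is independent of the state, so
$$I_{W_j}=\sum_i\kappa(g-g_{ji})I_{Z_i}.$$
Subtracting gives the claim. ∎

**Proof of Lemma 4.2.** For part 1, take the deterministic sensor that reports "$s$", "$s'$" or "neither", and the one that merges the first two reports. Their mutual informations differ by $\psi(b(s),b(s'))$.

For part 2, rational scaling lets us assume $|X|,|Y|\le1$. Let $U,V\in\{-1,1\}$ be independent given the state $s$, with conditional means $X(s)/2$ and $Y(s)/2$. Viewing $U$, $V$ and $(U,V)$ as sensors, conditional independence gives
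$$I(U;V)=I_U+I_V-I_{(U,V)}\in\mathcal I.$$
Put $C=\operatorname{Cov}_b(X,Y)$. Then $\operatorname{Cov}(U,V)=C/4$, so
$$\Pr(u,v)-\Pr(u)\Pr(v)=uv\,C/16.$$
All marginal probabilities lie in $[1/4,3/4]$. Pinsker's inequality and the $\chi^2$ upper bound on relative entropy yield
$$\frac{C^2}{32}\le\frac{(C/4)^2}{2\ln2}\le I(U;V)\le\frac{(C/16)^2(16/3)^2}{\ln2}\le\frac{C^2}{4}.$$
Take $K=32\,I(U;V)$. ∎

**Proof of Theorem 4.3.**

*States.* Include the bounds $x_p>0$ and $1-x_p>0$ among the algebraic inequalities. We use the same symbol for a state and for its probability under $b$. The states are:

- two anchors $u,v$, a tolerance $t$, and a filler;
- two states $x_p,x'_p$ for each unknown, the first being $s_p$;
- two states $z_{pq},z'_{pq}$ for each quadratic monomial $x_px_q$ that occurs;
- a slack $\sigma_i$ for each algebraic inequality.

Let $N$ be the number of states and $\theta=1/(3N)$. Let $R$ be the total probability of the states other than $u,v$. Note that $t\le R$.

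Rescale the unknowns so that their range is $(0,\theta)$. By homogeneity, the entropic inequalities are unchanged. Then multiply each $P_i$ by a positive rational so that the absolute values of its coefficients sum to at most $\theta$. Define the linear form $\widehat P_i$ by multiplying the constant term of $P_i$ by $3R$ and replacing each monomial $x_px_q$ by $z_{pq}+z'_{pq}$.

*Sensors.* Consider the following *residuals*:
$$u(v-R),\qquad v(u-R),\tag{4}$$
$$u(x_p-x'_p),\qquad u(z_{pq}-z'_{pq}),\tag{5}$$
$$u(\widehat P_i-\sigma_i-t),\tag{6}$$
$$z_{pq}+z'_{pq}-(x_p+z_{pq}-z'_{pq})(x'_q+z_{pq}-z'_{pq}).\tag{7}$$

If $X$ and $Y$ have disjoint supports, then $\operatorname{Cov}_b(X,Y)=-\mathbb E_bX\,\mathbb E_bY$. Thus $ut$ and the residuals (4)–(6) are covariances up to sign. Residual (7) is the covariance of
$$X=\mathbf 1_{x_p}+\mathbf 1_{z_{pq}}-\mathbf 1_{z'_{pq}}\quad\text{and}\quad Y=\mathbf 1_{x'_q}+\mathbf 1_{z_{pq}}-\mathbf 1_{z'_{pq}}.$$
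Lemma 4.2 supplies a function $K_0$ for $ut$ and a function $K_e$ for each residual $e$. Define
$$G_1=K_0-3200\sum_eK_e,$$
$$G_{1+j}=\sum_{p,q}\Big(c_{jpq}\,\psi(x_p,x'_q)-|c_{jpq}|\,\psi(x_p,t)\Big)\qquad(1\le j\le m).$$
Each $\psi$ here involves two distinct states, so all these functions lie in $\mathcal I$. By Lemma 4.1 and Eq. 2, we obtain an instance of the stated size whose witnesses are the beliefs where $G_1,\dots,G_{m+1}$ are all positive.

*A solution gives a witness.* Let $x\in(0,\theta)^n$ solve the rescaled system, and take $0<t<\min_iP_i(x)$. Set
$$u=v=\tfrac13,\qquad x'_p=x_p,\qquad z_{pq}=z'_{pq}=\tfrac12x_px_q,\qquad\sigma_i=P_i(x)-t.$$
Apart from $u$ and $v$, each assigned probability is at most $\theta$. The filler can therefore bring $R$ to $1/3$. All residuals vanish, so $G_1=K_0\ge(t/3)^2>0$. As $t\to0$, each $G_{1+j}$ tends to $E_j(x)>0$. A small $t$ thus gives a witness.

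*A witness gives a solution.* If $G_1>0$, then $8(ut)^2>3200e^2$ for every residual $e$. Hence $u,t>0$ and
$$|e|<u\varepsilon,\qquad\text{where }\varepsilon=t/20\le R/20.$$

The first residual in (4) gives $|v-R|<\varepsilon$, so $v>19R/20$. The second gives
$$|u-R|<u\varepsilon/v<u/19.$$
It follows that $u<19R/18$, so $u/v<2$ and $|u-R|<2\varepsilon$. Since $u+v+R=1$, we obtain $|3R-1|<3\varepsilon$.

By (5), $|x_p-x'_p|<\varepsilon$ and $|z_{pq}-z'_{pq}|<\varepsilon$. The two factors in (7) lie in $[-1,1]$, and they are within $\varepsilon$ of $x_p$ and within $2\varepsilon$ of $x_q$, respectively. Therefore
$$|z_{pq}+z'_{pq}-x_px_q|<4\varepsilon.$$
The normalization of the coefficients now gives $|\widehat P_i-P_i(x)|\le4\varepsilon$. With (6) and $\sigma_i\ge0$, this yields
$$P_i(x)>t-5\varepsilon=3t/4>0.\tag{8}$$

The function $\psi(x_p,\cdot)$ is concave, nondecreasing and zero at zero, hence subadditive. Thus
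$$|\psi(x_p,x'_q)-\psi(x_p,x_q)|\le\psi(x_p,|x'_q-x_q|)\le\psi(x_p,t).$$
Consequently $E_j(x)\ge G_{1+j}>0$, which proves part 1.

For part 2, one of the $P_i$ is $\beta x_p$ with $0<\beta\le\theta\le1/3$, so Eq. 8 gives $t<4x_p/9$. Since $ut\le1/4$ and $u\le 1$,
$$F_0-F_1=\gamma\kappa G_1\le8(ut)^2\le2t<x_p.\qquad∎$$

## Appendix C: The Exponential Field

**Proof of Lemma 4.5.** We first build an *extended system*. Its unknowns range over bounded open rational intervals. Its inequalities have the form $P>0$, where $P$ is any rational polynomial in the unknowns and in terms $\psi(a,\nu)$, with $a,\nu$ unknowns of range $(0,1)$.

*Step 1: binary logarithms.* For $0<a<a'$ and $\nu>0$, the mean value theorem gives
$$\log(1+\nu/a')<\frac{\psi(a',\nu)-\psi(a,\nu)}{a'-a}<\log(1+\nu/a).\tag{9}$$
Let $A,\xi,w$ be polynomials in other unknowns, with $A>0$ and $\xi>0$. Then $A\log(1+\xi)>w$ holds exactly when there are $a,a',\nu\in(0,1)$ with
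$$a<a',\qquad \nu<\xi a,\qquad A\big(\psi(a',\nu)-\psi(a,\nu)\big)>w(a'-a).$$
These conditions suffice by Eq. 9. For the converse, fix a small $a$, and let $\nu\uparrow\xi a$ and $a'\downarrow a$. In the same way, $A\log(1+\xi)<w$ is expressed by requiring $\nu>\xi a'$ in place of $\nu<\xi a$ and reversing the last inequality.

*Step 2: natural logarithms.* For $\tau>0$ we have $\tau/(1+\tau)<\ln(1+\tau)<\tau$, and the ratio of the two bounds tends to one as $\tau\to0$. So, for $\lambda\in(0,1)$,
$$\lambda<\ln2\iff\exists\tau\in(0,1):\ \lambda(1+\tau)\log(1+\tau)<\tau,$$
$$\lambda>\ln2\iff\exists\tau\in(0,1):\ \lambda\log(1+\tau)>\tau.$$
For $y>1$, the relation $\ln y>x$ holds exactly when $\lambda\log y>x$ for some $\lambda\in(0,\ln2)$. Likewise, $\ln y<x$ holds exactly when $\lambda\log y<x$ for some $\lambda\in(\ln2,1)$. By Step 1, both relations can be expressed in an extended system.

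*Step 3: exponentials.* Write each unknown of the POSITIVE instance as a difference of two unknowns in $(1,\Lambda)$, for a large enough integer $\Lambda$. Keep the box as strict linear constraints, and multiply $g$ by exponentials to clear negative powers. After renaming, the inequality reads $P(x,e^x)>0$ for a polynomial $P$, with all $x_p\in(1,\Lambda)$.

Introduce unknowns $y_p\in(2,3^\Lambda)$ and $\eta\in(0,1)$. Compute a rational Lipschitz constant $C$ for $P$ with respect to $y$ on these ranges, in the maximum norm. Replace the inequality by
$$\ln(y_p-\eta)<x_p<\ln(y_p+\eta)\ \text{ for all }p,\qquad P(x,y)>C\eta.$$
These conditions imply $|y_p-e^{x_p}|<\eta$, and hence $P(x,e^x)>0$. Conversely, if $P(x,e^x)>0$, they hold with $y=e^x$ and $\eta$ small. By Step 2, we have an extended system that is solvable exactly when the POSITIVE instance has answer yes.

*Step 4: reduction to a system.* Introduce a tolerance $\zeta\in(0,1)$. Replace each term $\psi(a,\nu)$ by $2y$, where $y\in(0,1)$ is a new unknown subject to
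$$|2y-\psi(a,\nu)|<\zeta.$$
This is a pair of entropic inequalities. Next, evaluate all monomials by successive multiplications. For each product $y'y''$, introduce an unknown $y$ with $|y-y'y''|<\zeta$, whose range contains all products of values in the ranges of $y'$ and $y''$.

Each polynomial $P$ now becomes an affine expression $\widehat P$. All ranges are bounded, so induction over the multiplications gives a computable rational $C'$ with $|\widehat P-P|\le C'\zeta$. Replace $P>0$ by $\widehat P>C'\zeta$. Any solution of the new inequalities solves the old ones. Any old solution extends to a new one, by giving the new unknowns their exact values and taking $\zeta$ small.

Finally, map each range affinely onto $(0,1)$. The unknowns in entropic inequalities already have this range, so the result is a system. ∎

**Proof of Lemma 4.6.** Given $g\in\mathcal E_n$, enumerate all $h\in(\mathcal E_n)^n$, rational points $x_0$, rational radii $r>0$ and integers $M\ge1$. Let $Q=\{x:\|x-x_0\|_\infty<r\}$ and $\Phi(x)=x-h(x)$. With finitely many oracle calls, test whether
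$$\|\Phi(x)-x_0\|_\infty\le r/2\quad\text{and}\quad g(x)^2\le M\sum_ih_i(x)^2\qquad\text{for all }x\in Q.\tag{10}$$
Accept if some choice passes the test.

If (10) holds, then $\Phi$ maps the closed cube of radius $r/2$ about $x_0$ into itself. By Brouwer's theorem it has a fixed point there. At that point $h=0$, and hence $g=0$.

Conversely, suppose that $g$ has a zero, and take $f$ and $a$ from Fact 3. Choose a rational matrix $A$ with $\|\mathrm{Id}-A\,Df(a)\|_\infty<1/8$, and put $h=Af$. On some convex neighborhood of $a$, we have $\|D\Phi\|_\infty\le1/8$ and $g$ is Lipschitz. Choose $Q$ inside this neighborhood with $\|x_0-a\|_\infty<r/4$. Since $\Phi(a)=a$, every $x\in Q$ satisfies
$$\|\Phi(x)-x_0\|_\infty\le\tfrac18\cdot\tfrac{5r}4+\tfrac r4<\tfrac r2,\qquad\|h(x)\|_\infty\ge\tfrac78\|x-a\|_\infty.$$
As $g$ is Lipschitz and $g(a)=0$, condition (10) holds for large $M$.

The true existential sentences are therefore enumerable relative to the oracle. By Fact 4, so is an axiomatization of $T_{\exp}$. This theory is complete, so searching for a proof of a sentence or of its negation decides it. ∎

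**Proof of Theorem 4.7.** Lemma 4.6, Lemma 4.5 and Theorem 4.3 reduce $T_{\exp}$ to USEFUL on sensor instances. Conversely, $\varphi$ is definable without parameters in the real exponential field. By Eq. 1, the existence of a witness in any instance is thus a sentence of that field, computable from the instance. The last assertion follows from Fact 4. ∎

## Appendix D: Precision

**Proof of Theorem 4.8.** Take unknowns $v_0,\dots,v_n\in(0,1)$ with
$$v_0<1/2,\qquad v_{i+1}<v_i^2\quad(0\le i<n).$$
Write $y_0$ for $v_n$. For $1\le j<k$, add unknowns $y_j,w_j\in(0,1)$ with
$$w_jy_{j-1}>4y_j,\qquad\psi(y_j,v_0)>w_j.\tag{11}$$
This system has $O(n+k)$ terms and $k-1$ entropic inequalities.

It is solvable. Choose the $v_i$ first. Then, for each $j$ in turn, put $w_j=5y_j/y_{j-1}$ and take $y_j$ small enough. This works because $\psi(y,v_0)/y\to\infty$ as $y\to0$.

In every solution, $1/y_0>2^{2^n}=\exp_2(n)$. Also, for $y,v\in(0,1)$,
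$$\psi(y,v)=y\log\frac{y+v}{y}+v\log\Big(1+\frac yv\Big)\le y\log\frac2y+y\log e<y\Big(\log\frac1y+3\Big).$$
Eq. 11 then gives
$$\log\frac1{y_j}+3>\frac{w_j}{y_j}>\frac4{y_{j-1}}>\frac1{y_{j-1}}+3.$$
Thus $1/y_j>2^{1/y_{j-1}}$, and by induction $0<y_{k-1}<1/\exp_{k+1}(n)$.

Apply Theorem 4.3. By part 1, witnesses exist, and each has a nonzero coordinate below $1/\exp_{k+1}(n)$. The margin is attained at a witness, so part 2 gives the same bound on $\mu$. ∎

**Proof of Corollary 4.9.** The functions in Eq. 1 are computable and have computable moduli of continuity. Hence $\mu$ can be computed to any prescribed accuracy by evaluation on a grid.

If a computable bound $\varepsilon(L)$ exists, then computing $\mu$ within $\varepsilon(L)/3$ decides whether $\mu>0$. By Theorem 4.7, $T_{\exp}$ is decidable.

Conversely, if $T_{\exp}$ is decidable, we can list the finitely many instances of length $L$ with $\mu>0$. For each, approximate $\mu$ until a positive rational lower bound is found. Let $\varepsilon(L)$ be the least of these bounds, or $1$ if the list is empty. ∎
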